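\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title{The Simulation Cost of Optimal Decision Thresholds for Bayesian A/B Tests under the Normal Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian A/B test with $K$ metrics can be designed by simulating one submodel for each of the $2^K-2$ nontrivial configurations of true and false hypotheses. The sample size and decision thresholds are then chosen to give false discovery rate (FDR) at most $q$ and average power at least $1-\beta$. We determine how many submodels any method must examine, in the worst case, to find a design that is optimal up to an FDR error $\varepsilon$. We consider superiority hypotheses under the normal proxy, equally weighted submodels whose correlation matrices may differ freely, and targets with $2q\le\beta<1/2$. With unrestricted correlations, order $K/\varepsilon^2$ submodels are necessary and sufficient when $K$ is large and $\varepsilon$ is small but not exponentially small in $K$. If no correlation exceeds $\rho<1$, the worst case over $K$ is $\varepsilon^{-\max\{2,\,\rho/(1-\rho)\}+o(1)}$. Thus no method retains the usual Monte Carlo rate once $\rho>2/3$. For the standard simulation estimate of the FDR, the worst-case uniform error over thresholds loses that rate as soon as $\rho>1/2$.
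\end{abstract}

\section{Introduction}

Online experiments are usually judged on several correlated metrics. In a Bayesian analysis, a discovery is declared for metric $k$ when the posterior probability of an improvement reaches a threshold $\gamma_k$. The operating characteristics of such rules are commonly evaluated by simulation \citep{wang2002}, which can make design expensive.

\citet{hagar2023} proposed a framework that selects the sample size and thresholds subject to criteria for the Bayesian FDR and average power. Extending their method for one hypothesis \citep{hagar2025}, they simulate at only two sample sizes. In their example with five metrics, allowing the thresholds to differ lowers the sample size per group from 13328 to 11106. That example uses 30 submodels, one for each configuration of hypotheses, and $3\times10^4$ repetitions at each sample size. For larger $K$ they suggest using a subset of the submodels. Their guarantee concerns large sample sizes. It does not say how large the subset or the number of repetitions must be.

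In this paper, we determine how far this remaining cost can be reduced under their normal proxy. The answer depends on the largest correlation $\rho$ between metrics. With $N$ submodels and no bound on $K$, the best worst-case accuracy is of order $N^{-1/2}$ for $\rho<2/3$ and is $N^{-(1-\rho)/\rho+o(1)}$ for larger $\rho$. A random subset of submodels attains these rates. The lower bounds cover adaptive, randomized methods that simulate each chosen submodel without error at every sample size. They assume that the dependence in a submodel is unknown until that submodel is examined, and that $2q\le\beta<1/2$.

The closest results that we know concern posted prices. \citet{jin2024} showed that learning $K$ prices, offered in a fixed order to arbitrarily correlated buyers, takes between order $K/\varepsilon^2$ and order $K\log K/\varepsilon^2$ samples. For welfare with independent buyers, they showed that the cost does not depend on $K$. Their lower bound makes one random position relevant in each sample, and our example borrows that idea. Their results do not treat the FDR, a power constraint, or the range between independence and arbitrary dependence. In multiple testing, \citet{li2019} and \citet{ignatiadis2021} control the overfitting of weights learned from the observed $p$-values. \citet{zhang2019} bound the Monte Carlo effort needed to reproduce the Benjamini--Hochberg discoveries for one data set. These three papers concern the analysis of an experiment, whereas we study its design.

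Section \ref{sec:prelim} defines the design problem and our measure of cost. Section \ref{sec:sub} gives the minimax number of submodels, and Section \ref{sec:rep} treats the number of simulation repetitions. We construct the example behind the lower bounds in Section \ref{sec:ex} and discuss limitations in Section \ref{sec:disc}. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Set-Up}

Let $x_k=1$ if $H_{1,k}:\theta_k>0$ is true and $x_k=0$ if $\theta_k=0$. The design model $\Psi$ draws the configuration $x$ uniformly from $\mathcal X=\{0,1\}^K\setminus\{\mathbf 0,\mathbf 1\}$. Under the normal proxy of \citet{hagar2023}, the posterior probability of $H_{1,k}$ at sample size $n$ is
\begin{equation}\label{eq:proxy}
\Phi(\sqrt n\,a_kx_k+\xi_k),\qquad \xi\mid x\sim\mathcal N(0,\Sigma_x).
\end{equation}
Here $a_k>0$ is a standardized effect size and $\Sigma_x$ is the correlation matrix of submodel $x$. Equation \eqref{eq:proxy} is exact for normal outcomes with known covariance and flat priors. We let $\Sigma_x$ vary with $x$, as it can in their example, where each submodel is built separately by linear programming.

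A \emph{model} consists of the effects $a_k$ and the matrices $\Sigma_x$, which may be singular. It is \emph{$\rho$-bounded} if every off-diagonal entry of every $\Sigma_x$ is at most $\rho\in(0,1]$. Negative correlations are unrestricted. Throughout, we write
\[
r=(1-\rho)/\rho .
\]

A \emph{design} is a pair $d=(n,\bg)$ with real $n\ge0$ and $\bg\in[1/2,1]^K$. Metric $k$ is discovered with probability $\alpha_k=1-\gamma_k$ if $x_k=0$, and with probability $b_k=\Phi(\sqrt n\,a_k-\Phi^{-1}(\gamma_k))$ if $x_k=1$. Let $V$ and $S$ count false and true discoveries, and put
\[
R=V+S,\qquad Q=\frac{V}{\max\{R,1\}},\qquad F_x(d)=\E[Q\mid x],\qquad F(d)=\E_xF_x(d).
\]
Then $F(d)$ is the Bayesian FDR. By symmetry, the average power $\E[S/\sum_kx_k]$ equals $K^{-1}\sum_kb_k$, which does not involve the correlations. We call $d$ \emph{powered} if this is at least $1-\beta$.

Let $n^*(q')$ be the smallest sample size of a powered design with $F(d)\le q'$. The minimum exists for $q'>0$ by continuity, and we set $n^*(q')=\infty$ otherwise. A design is \emph{$\varepsilon$-accurate} if it is powered and
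\begin{equation}\label{eq:acc}
F(d)\le q+\varepsilon,\qquad n\le n^*(q-\varepsilon).
\end{equation}

\subsection{The Cost of a Design Method}

A design method is told $q$, $\beta$, $\rho$ and the effects $a_k$. It then examines $N$ submodels, chosen adaptively and possibly at random, and returns a design. Examining submodel $x$ reveals $\Sigma_x$ exactly. We do not charge for computation.

Knowing $\Sigma_x$ is at least as informative as any number of simulations from that submodel at any sample sizes. Each simulated data set comes from a single submodel. A lower bound on $N$ is therefore also a lower bound on the total number of data sets used by a simulation-based method.

Let $\varepsilon_\rho(K,N)$ be the infimum of the $\varepsilon$ for which some such method returns an $\varepsilon$-accurate design with probability at least $3/4$ in every $\rho$-bounded model with at most $K$ metrics.

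\section{The Minimax Number of Submodels}\label{sec:sub}

A simple method draws configurations $x^{(1)},\dots,x^{(N)}$ independently from $\Psi$ and forms $\widetilde F_N=N^{-1}\sum_iF_{x^{(i)}}$. It returns a powered design with the smallest $n$ subject to $\widetilde F_N(d)\le q$. Theorem \ref{thm:main} shows that this method cannot be substantially improved.

\begin{theorem}\label{thm:main}
Let $0<2q\le\beta<1/2$ and $\rho\in(0,1]$. There are positive constants $c$, $C$ and $M_0$, depending only on $(q,\beta,\rho)$, such that the following hold under \eqref{eq:proxy} whenever $M=\min\{K,N\}\ge M_0$ and $N\le2^{K/2}$.
\begin{enumerate}
\item[(a)] If $\rho<2/3$, then $cN^{-1/2}\le\varepsilon_\rho(K,N)\le CN^{-1/2}$.
\item[(b)] If $2/3\le\rho<1$, then
\[
e^{-C\sqrt{\log M}}\,\frac{M^{1/2-r}}{\sqrt N}\le\varepsilon_\rho(K,N)\le e^{C\sqrt{\log M}}\,\frac{M^{1/2-r}}{\sqrt N}.
\]
\item[(c)] If $\rho=1$, then $c\sqrt{M/N}\le\varepsilon_\rho(K,N)\le C\sqrt{M/N}$.
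\end{enumerate}
The method based on $\widetilde F_N$ attains all three upper bounds.
\end{theorem}

We prove the upper bounds in Appendix A and the lower bounds in Appendix B. The condition on the targets includes $q=0.05$ with average power 80\% or 90\%. Some restriction on $N$ is needed, since there are only $2^K-2$ submodels. Solving for $N$ in part (c), and taking $K\ge N$ in parts (a) and (b), gives the following corollary.

\begin{corollary}
Let $0<2q\le\beta<1/2$. For $\rho=1$, large $K$, and small $\varepsilon$ with $K/\varepsilon^2\le2^{K/2}$, the minimax number of submodels for an $\varepsilon$-accurate design is of order $K/\varepsilon^2$. For fixed $\rho<1$, its supremum over $K$ is $\varepsilon^{-\max\{2,\,\rho/(1-\rho)\}+o(1)}$ as $\varepsilon\to0$.
\end{corollary}

The value $2/3$ has a simple interpretation. When $K$ metrics have common correlation $\rho$, even a powered design can miss every effect with probability about $K^{-r}$. On that event, one false discovery makes $Q=1$. Learning which metrics are prone to such isolated discoveries is a $K$-dimensional problem with relative error $\sqrt{K/N}$. The product $K^{-r}\sqrt{K/N}$ grows with $K$ exactly when $\rho>2/3$.

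\section{The Number of Simulation Repetitions}\label{sec:rep}

Algorithm 1 of \citet{hagar2023} does not evaluate $F_x$ exactly. It draws a submodel and one data set in each of $m$ independent repetitions, and it averages the values of $Q$. Denote this estimate by $\widehat F_m$. The thresholds are optimized on the same repetitions, so we study its error uniformly in $\bg$.

\begin{theorem}\label{thm:rep}
\begin{enumerate}
\item[(a)] Fix $n$. For any joint distribution of the configuration and the $K$ posterior probabilities, whether or not \eqref{eq:proxy} holds,
\[
\E\sup_{\bg}|\widehat F_m(n,\bg)-F(n,\bg)|\le C\sqrt{K/m},
\]
where $C$ is a universal constant. Under \eqref{eq:proxy}, the supremum may also range over $n$ if the same draws $(x,\xi)$ are used for every $n$.
\item[(b)] Assume \eqref{eq:proxy}, $0<\beta<1/2$ and $0<\rho<1$. As $m\to\infty$,
\[
\sup\ \E\sup_{\bg:\,(n,\bg)\ \mathrm{powered}}|\widehat F_m(n,\bg)-F(n,\bg)|=m^{-\min\{1/2,\,1-\rho\}+o(1)}.
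\]
The outer supremum is over $K$, $\rho$-bounded models, and sample sizes that admit a powered design.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix A and the lower bound in Appendix C. By part (a), one data set per submodel already attains the optimal rate of Theorem \ref{thm:main}(c). Part (b) shows that for $1/2<\rho<1$, uniform accuracy of $\widehat F_m$ needs polynomially more repetitions than an accurate design needs submodels. Table \ref{tab} compares the exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Largest correlation $\rho$ & $\le1/2$ & $0.6$ & $2/3$ & $0.75$ & $0.8$ & $0.9$\\ \hline
Submodels, best method & 2 & 2 & 2 & 3 & 4 & 9\\
Repetitions, uniform accuracy of $\widehat F_m$ & 2 & 2.5 & 3 & 4 & 5 & 10\\ \hline
\end{tabular}
\caption{The exponent of $1/\varepsilon$ in the worst-case cost over all $K$.}\label{tab}
\end{table}

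\section{A Least Favourable Example}\label{sec:ex}

Hard estimation does not by itself imply hard design. Near a smooth, strict optimum, a small unknown perturbation costs only its square. We therefore construct a model in which every good design must give very different thresholds to interchangeable metrics. Assigning those thresholds to the wrong metrics then has a first-order cost.

Let $w=\beta+q/4$ and $L=\lceil wK\rceil$. Metrics $1,\dots,L$ are \emph{weak}, with $a_k=\zeta$ for a small constant $\zeta>0$. The others are \emph{strong}, with $a_k=1$. There are too few strong metrics to meet the power criterion without the weak ones.

Let $W,U_1,\dots,U_K$ be independent standard normal variables. We say that metric $k$ is \emph{attached} if $\xi_k=\sqrt\rho\,W+\sqrt{1-\rho}\,U_k$. Otherwise $\xi_k=U_k$. Each submodel has one of the following types, all of which are $\rho$-bounded.
\begin{itemize}
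\item Type $I$: no metric is attached.
\item Type $G$: exactly the weak metrics with $x_k=1$ are attached.
\item Type $0$: all metrics are attached.
\item Type $j$, for a metric $j$: all metrics are attached, except metric $j$ when $x_j=0$.
\end{itemize}
Write $F^I,F^G,F^0,F^j$ for $\E Q$ when $x$ is uniform on $\{0,1\}^K$ and every submodel has the stated type. The first three are unchanged when the weak thresholds are permuted. Define also
\[
p_J(t)=\Pr\Big(\sqrt\rho\,W+\sqrt{1-\rho}\max_{k\le J}U_k<t\Big).
\]

Let $\mu=-2\Phi^{-1}(q/2000)$. A \emph{candidate} is a powered design with $\sqrt n\le\mu$. We show in Appendix B that every sufficiently accurate design is a candidate.

\begin{lemma}\label{lem:ex}
Let $0<2q\le\beta<1/2$. There are constants $\eta,C>0$, depending only on $(q,\beta,\rho)$, such that the following hold for all sufficiently small $\zeta$, all sufficiently large $K$ and every candidate $d$.
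\begin{enumerate}
\item[(a)] $F^G(d)\ge F^I(d)+\eta$.
\item[(b)] Suppose that $F^G(d)\le q+\eta$. Then either some candidate $d'$ with the same $n$ has $F^G(d')\le F^G(d)-\eta$, or there are at least $\eta L$ disjoint pairs $(i,j)$ of weak metrics with $\alpha_i-\alpha_j\ge\eta$.
\item[(c)] For weak metrics $i,j$ with $\alpha_i\ge\alpha_j$, we have $F^i(d)-F^j(d)\ge\frac12(\alpha_i-\alpha_j)p_K(-\mu)-C/K$.
\end{enumerate}
\end{lemma}

The example hides signs $s_1,\dots,s_L\in\{-1,1\}$ and has a parameter $\delta\in(0,1)$. Each submodel is assigned its type independently. With probability $1-\zeta$, it has type $G$. Otherwise a weak metric $j$ is drawn uniformly. The submodel then has type $j$ with probability $(1+\delta s_j)/2$, and type $0$ with the remaining probability.

Part (b) forces a good design to treat some weak metrics leniently and others strictly. By part (c), the lenient thresholds should go to metrics with $s_j=-1$. When $\delta$ is a small multiple of $\sqrt{K/N}$, examining $N$ submodels reveals too little about the signs to do this.

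\section{Discussion}\label{sec:disc}

Simulating at two sample sizes removes one factor from the cost of designing a Bayesian A/B test. Under the normal proxy, we have shown that the number of submodels can also be cut from exponential to linear in $K$, and in general no further. A bound on the correlations removes the dependence on $K$, but the usual Monte Carlo rate is lost when that bound exceeds $2/3$.

Correlations above $2/3$ arise naturally for nested outcomes. In the Optimizely example of \citet{hagar2023}, creating an account (rate $0.032$) requires opening a dialog (rate $0.047$). These two outcomes have correlation $\{0.032\times0.953/(0.047\times0.968)\}^{1/2}\approx0.82$. Our lower bounds concern large $K$, however, and imply nothing about the accuracy of that five-metric design.

The lower bounds also use the freedom of $\Sigma_x$ to vary. If all submodels are known to share one matrix, examining one of them suffices. Intermediate structural assumptions, equivalence hypotheses, and constrained schemes for the thresholds remain to be studied. Finally, Theorem \ref{thm:rep}(b) describes the uniform error of $\widehat F_m$. We have not shown that the particular design selected by $\widehat F_m$ suffers that full error.

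\appendix

\section{Proofs of the Upper Bounds}

Constants $c$ and $C$ may change between lines and depend at most on $(q,\beta,\rho)$.

\subsection{A Random Ordering of the Metrics}

Let $\sigma$ be an independent, uniformly random ordering of the metrics. As in min-wise hashing \citep{broder1997}, we write a ratio of counts as a probability:
\begin{equation}\label{eq:order}
Q=\Pr\nolimits_\sigma(\text{there is a discovery, and the first one in the order $\sigma$ is false}).
\end{equation}
Let $A_J(d,\sigma)$ be the event that the first discovery is false and has position in $[J,2J)$. Let $B_J(d,\sigma)$ be the event of no discovery in the first $J$ positions. Then $A_J\subset B_{J-1}$. For any integer $1\le M\le K$,
\begin{equation}\label{eq:dyadic}
Q=\sum_{J=1,2,4,\dots;\ J\le M}\E_\sigma\mathbf 1_{A_J}+Q_{\rm rem},\qquad 0\le Q_{\rm rem}\le\mathbf 1\{M<K\}\,\E_\sigma\mathbf 1_{B_M}.
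\end{equation}

\begin{lemma}\label{lem:vc}
Fix $\sigma$ and let $d$ vary. The classes of events $A_J$ and $B_J$ have Vapnik--Chervonenkis (VC) dimension less than $16J$. The class of events in \eqref{eq:order} has VC dimension less than $8K$. At fixed $n$, these bounds do not require \eqref{eq:proxy}.
\end{lemma}

\begin{proof}
Take $m$ sample points and visit the first $J$ positions in order, removing each point at its first discovery. At metric $k$, the points removed with $x_k=0$ are the remaining such points with the largest values of $\xi_k$. The same holds for $x_k=1$. At fixed $n$, we may rank by the posterior probability instead.

The entire removal history is thus determined by $2J$ nonnegative counts with sum at most $m$. There are at most $\binom{m+2J}{2J}$ histories. For $m=8J$, this is at most $(5e)^{2J}<2^m$. The three classes use at most $2J$, $J$ and $K$ positions, respectively.
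\end{proof}

The exponent in the next lemma is known; \citet{lopes2018} gives sharp lower-tail bounds of this kind. We include a short proof for fixed $t$.

\begin{lemma}\label{lem:tail}
For fixed $t$ and $\rho\in(0,1)$, $\log p_J(t)=-r\log J+O(1+\sqrt{\log J})$. For $\rho=1$, $p_J(t)=\Phi(t)$.
\end{lemma}

\begin{proof}
Put $y=\sqrt{2\log J}$. Then $\Pr(\max_kU_k<y)\ge1/2$. Also $\Pr(\max_kU_k<y-1)\le e^{-J\Phi(1-y)}$, which decays faster than any power of $J$. Hence
\[
\tfrac12\Phi\Big(\frac{t-\sqrt{1-\rho}\,y}{\sqrt\rho}\Big)\le p_J(t)\le\Phi\Big(\frac{t-\sqrt{1-\rho}\,(y-1)}{\sqrt\rho}\Big)+e^{-J\Phi(1-y)}.
\]
Both normal probabilities have logarithm $-ry^2/2+O(1+y)$. The case $\rho=1$ is immediate.
\end{proof}

\begin{lemma}\label{lem:miss}
Let the model be $\rho$-bounded with $\rho<1$, and let $\beta<1/2$. Put $\lambda_J=J^{-r}e^{C\sqrt{\log J}}$ for a suitable $C$. For $1\le J\le K$,
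\[
\E_x\sup_{d\ \mathrm{powered}}\E_\sigma\big[\Pr(B_J\mid x,\sigma)^2\big]\le C\lambda_J^2.
\]
\end{lemma}

\begin{proof}
Choose $b_0,\kappa\in(0,1/2)$ with $\beta/(1-b_0)\le1/2-2\kappa$. Every powered design has $b_k\ge b_0$ for at least $(1/2+2\kappa)K$ metrics. Except with probability $2e^{-2\kappa^2K}$, the configuration has at least $(1/2-\kappa)K$ ones. For such an $x$ and any powered $d$, at least $\kappa K$ metrics have both $x_k=1$ and $b_k\ge b_0$.

By Hoeffding's inequality for sampling without replacement, at least $\kappa J/2$ of these metrics are in the first $J$ positions, except with probability $e^{-\kappa^2J/2}$. On $B_J$, each of them has $\xi_k<t=\Phi^{-1}(1-b_0)$. Increasing correlations increases the probability that standard normal variables all lie below $t$ \citep{slepian1962}. The expectation is therefore at most
\[
p_{\lceil\kappa J/2\rceil}(t)^2+e^{-\kappa^2J/2}+2e^{-2\kappa^2K},
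\]
and Lemma \ref{lem:tail} completes the proof.
\end{proof}

\subsection{Upper Bounds in Theorem \ref{thm:rep}}

We use two standard facts about a class of events $A$ of VC dimension at most $D\ge1$, and the empirical measure $P_m$ of $m\ge2$ draws from $P$ \citep[Sections 3 and 5]{boucheron2005}. First, $\E\sup_A|P_mA-PA|\le C\sqrt{D/m}$. Second, with probability at least $1-1/m$, every $A$ satisfies
\begin{equation}\label{eq:rel}
|P_mA-PA|\le C\sqrt{PA\cdot D\log m/m}+CD\log m/m.
\end{equation}
Part (a) follows by applying the first fact for each $\sigma$ and averaging in \eqref{eq:order}.

For part (b), use \eqref{eq:dyadic} with $M=\min\{K,\lceil m^\rho\rceil\}$. Apply \eqref{eq:rel} to $A_J$ and $B_M$ for each $\sigma$, and then average over $\sigma$. Each exceptional event adds at most $1/m$ to the expectation. Lemma \ref{lem:miss} and Jensen's inequality give $\E_\sigma PA_J\le C\lambda_J$ and $\E_\sigma PB_M\le C\lambda_M$ for all powered designs. The expected uniform error is thus at most
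\[
C\sum_{J=1,2,4,\dots;\ J\le M}\sqrt{\frac{\lambda_JJ\log m}{m}}+\frac{CM\log m}{m}+C\lambda_M\mathbf 1\{M<K\}.
\]
Since $\rho r=1-\rho$ and $\rho(1-r)=2\rho-1$, each term is at most $m^{-\min\{1/2,1-\rho\}+o(1)}$. \qed

\subsection{Upper Bounds in Theorem \ref{thm:main}}

If $|\widetilde F_N-F|\le\varepsilon$ on all powered designs, the returned design satisfies \eqref{eq:acc}. By Markov's inequality, it suffices to bound the expected uniform error. Now $\widetilde F_N$ is the conditional expectation of $\widehat F_N$ given the configurations. Part (c) follows from Theorem \ref{thm:rep}(a) and the trivial bound of 1.

Let $\rho<1$ and use \eqref{eq:dyadic} with $M=\min\{K,N\}$. By Lemma \ref{lem:miss}, the remainder contributes at most $C\lambda_N\mathbf 1\{N<K\}$. Fix $J$, put $f_{d,\sigma}(x)=\Pr(A_J\mid x,\sigma)$, and let $\|f\|_N^2=N^{-1}\sum_if(x^{(i)})^2$. With independent uniform signs $e_i$, define
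\[
\Xi_\sigma=\sup_d\frac{|N^{-1/2}\sum_ie_if_{d,\sigma}(x^{(i)})|}{\|f_{d,\sigma}\|_N+1/J}.
\]
The function $f_{d,\sigma}$ depends on at most $4J$ of the numbers $\alpha_k,b_k\in[0,1]$, and it is 1-Lipschitz in each. The map $f\mapsto f/(\|f\|_N+1/J)$ is $2J$-Lipschitz and takes values in the unit ball. So for $h\le1$, the normalized class can be covered by $\mathcal C(h)\le(CJ^2/h)^{4J}$ balls of radius $h$. Conditionally on the configurations, Dudley's entropy bound \citep[Section 2.2]{vdv1996} gives
\[
(\E_e\Xi_\sigma^2)^{1/2}\le C\int_0^1\sqrt{\log(1+\mathcal C(h))}\,dh\le C\sqrt{J\log(2J)}.
\]
For every $d$, the Cauchy--Schwarz inequality gives
\[
\Big|N^{-1/2}\sum_ie_i\E_\sigma f_{d,\sigma}(x^{(i)})\Big|\le(\E_\sigma\Xi_\sigma^2)^{1/2}\Big\{(\E_\sigma\|f_{d,\sigma}\|_N^2)^{1/2}+1/J\Big\}.
\]
Since $A_J\subset B_{J-1}$, Lemma \ref{lem:miss} shows that $\E\sup_{d\ \rm powered}\E_\sigma\|f_{d,\sigma}\|_N^2\le C\lambda_J^2$. Symmetrization now yields
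\[
\E\sup_{d\ \rm powered}|\widetilde F_N-F|\le\frac C{\sqrt N}\sum_{J=1,2,4,\dots;\ J\le M}\sqrt{J\log(2J)}\,(\lambda_J+1/J)+C\lambda_N\mathbf 1\{N<K\}.
\]
This bound is nondecreasing in $K$, so it covers models with fewer metrics. If $r>1/2$, the sum is bounded and $\lambda_N\le CN^{-1/2}$, which gives part (a). If $r\le1/2$, the right side is at most $N^{-1/2}M^{1/2-r}e^{C\sqrt{\log M}}$, which gives part (b). \qed

\section{Proof of the Lower Bounds in Theorem \ref{thm:main}}

Since $N\le2^{M/2}$ for $M\ge4$, we may use a model with $M$ metrics. We therefore assume that $K$ is large and $K\le N\le2^{K/2}$, and we use the effects from Section \ref{sec:ex}.

\subsection{Two Reductions}

\begin{lemma}\label{lem:cand}
Let $\varepsilon\le q/10$. For any matrices $\Sigma_x$, an $\varepsilon$-accurate design $d$ is a candidate. Moreover, every powered design $d'$ with the same $n$ has $F(d')\ge q-\varepsilon$.
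\end{lemma}

\begin{proof}
Let $e_0=q/2000$. Consider the design with $\sqrt n=\mu$, with $\alpha_k=e_0$ for strong metrics and $\alpha_k=q/(3w)$ for weak ones. Strong metrics have $b_k=1-e_0$, so its average power is at least $1-w-e_0+q/3-o(1)>1-\beta$.

As $w<9/16$, at least $0.21K$ strong metrics have $x_k=1$ with probability $1-o(1)$. By Markov's inequality, more than $0.01K$ of them are missed with probability at most $100e_0$. Hence
\[
F\le\Pr(S<K/5)+5\E V/K\le103e_0+5q/6+o(1)<0.9q.
\]
Thus $n^*(q-\varepsilon)\le\mu^2$, which proves the first claim.

Suppose that $F(d')<q-\varepsilon$. Then $d'$ has some $\alpha_k<1/2$, since otherwise $F(d')\ge\E V/K=1/4>q$. Raising this $\alpha_k$ slightly makes the average power exceed $1-\beta$. We can then lower $n$ slightly, keeping the design powered with FDR below $q-\varepsilon$. This contradicts $n\le n^*(q-\varepsilon)$.
\end{proof}

\begin{lemma}\label{lem:pop}
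Assign types to the submodels independently from a common distribution. Let $\bar F$ be the corresponding mixture of $F^I,F^G,F^0$ and the $F^j$. For large $K$, we have $\sup_d|F(d)-\bar F(d)|\le\iota:=2^{-K/3}$ with probability at least $1-2^{-K}$.
\end{lemma}

\begin{proof}
Each $F(d)$ is an average of $2^K-2$ independent variables in $[0,1]$, with mean within $2^{1-K}$ of $\bar F(d)$. Both $F$ and $\bar F$ are functions of $(\alpha,b)\in[0,1]^{2K}$ that are 1-Lipschitz in each coordinate. A grid of mesh $2^{-K}$ has $e^{O(K^2)}$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation $\iota/2$ from the mean by $2\exp(-c2^{K/3})$. A union bound finishes the proof.
\end{proof}

Suppose that $\varepsilon\le q/10$ and that a method is $\varepsilon$-accurate with probability at least $3/4$ in every model. Run it on a model with random types. By these lemmas, with probability at least $0.7$ it returns a candidate $d$ such that
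\begin{equation}\label{eq:succ}
|\bar F(d)-q|\le\varepsilon+\iota,\qquad \bar F(d)-\bar F(d')\le2(\varepsilon+\iota)\quad\text{for all candidates $d'$ with the same $n$.}
\end{equation}
We may assume that the method examines distinct submodels and is shown the random draws that determined their types. However it chooses the submodels, it then sees $N$ independent copies of these draws.

\subsection{Proof of Lemma \ref{lem:ex}}

For a candidate, put
\[
v=\frac1K\sum_{k\le K}\alpha_k,\qquad u=\frac1K\sum_{k>L}b_k\le1-w,\qquad\bar\alpha=\frac1L\sum_{k\le L}\alpha_k.
\]
Weak metrics satisfy $\alpha_k\le b_k\le\alpha_k+\zeta\mu$. The power criterion gives $(L/K)(\bar\alpha+\zeta\mu)\ge L/K-\beta\ge q/4$. For small $\zeta$, both $v$ and $\bar\alpha$ are therefore at least $q/8$. The function $\psi(y)=v/(v+u+wy)$ then has $|\psi'|\le C$ and $\psi''\ge c$ on $[0,1]$.

Let $g_\alpha(W)=\Pr(\sqrt\rho\,W+\sqrt{1-\rho}\,U_1\ge\Phi^{-1}(1-\alpha)\mid W)$ and $\bar g=L^{-1}\sum_{k\le L}g_{\alpha_k}$. We have $\E g_\alpha=\alpha$ and $\E|g_\alpha-g_{\alpha'}|=|\alpha-\alpha'|$.

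Given $W$, the pairs $(x_k,\xi_k)$ are independent. Under type $G$, the variables $2V/K$ and $2S/K$ have conditional variances $O(1/K)$. Their conditional means are $v$ and $\bar s=u+K^{-1}\sum_{k\le L}g_{b_k}(W)$. Direct calculation, including the case $R=0$, gives
\[
\Big|Q-\frac v{v+\bar s}\Big|\le\frac{|2V/K-v|+|2S/K-\bar s|}{v+\bar s}.
\]
The same argument applies to type $I$, with $b_k$ in place of $g_{b_k}(W)$. Uniformly over candidates,
\begin{equation}\label{eq:mf}
F^G(d)=\E\psi(\bar g(W))+O(\zeta+K^{-1/2}),\qquad F^I(d)=\psi(\bar\alpha)+O(\zeta+K^{-1/2}).
\end{equation}
Below, we first choose $\eta$ small. We then take $\zeta$ and $1/K$ small in terms of $\eta$.

\emph{Part (a).} With $\phi$ the standard normal density, $\operatorname{Cov}(g_\alpha(W),W)=\sqrt\rho\,\phi(\Phi^{-1}(\alpha))\ge\sqrt\rho\,\alpha/2$ for $\alpha\le1/2$. So $\operatorname{Var}\bar g(W)\ge\rho(q/16)^2$. Since $\psi''\ge c$, we get $\E\psi(\bar g)-\psi(\bar\alpha)\ge c$, and \eqref{eq:mf} gives the claim.

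\emph{Part (b).} From $v\ge w\bar\alpha$, $u\le1-w$ and $\bar\alpha\le1/2$, we obtain $\psi(\bar\alpha)\ge w\bar\alpha$. Jensen's inequality and \eqref{eq:mf} then give $w\bar\alpha\le q+O(\eta)$. As $q/w\le4/9$, it follows that $\bar\alpha\le0.45$.

Take a maximal family of disjoint weak pairs with $\alpha_i-\alpha_j\ge\eta$, and suppose that it has fewer than $\eta L$ pairs. The unpaired $\alpha_k$ lie in an interval of length $\eta$. Hence $L^{-1}\sum_{k\le L}|\alpha_k-\bar\alpha|\le4\eta$, and
\[
F^G(d)=\E\psi(X)+O(\eta),\qquad X=g_{\bar\alpha}(W).
\]
Form $d'$ by setting $\alpha_k=1/2$ for $\lceil2(\bar\alpha+\zeta\mu)L\rceil\le L$ weak metrics and $\alpha_k=0$ for the other weak metrics. This does not lower the average power, and it changes $v$ by $O(\zeta+1/K)$. So $d'$ is a candidate with
\[
F^G(d')=\E\psi(Y)+O(\eta),\qquad Y=2\bar\alpha\,g_{1/2}(W).
\]
We have $\E X=\E Y$. Also $X-Y$ is nonpositive below some value of $W$ and nonnegative above it. For $\rho<1$ this holds because $\Phi$ is log-concave, so that $X/Y$ is nondecreasing in $W$. For $\rho=1$ it is immediate. Since $\psi'(Y)$ is nondecreasing in $W$, it follows that $\E[\psi'(Y)(X-Y)]\ge0$. Taylor's theorem and $Y\le0.9$ give
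\[
\E\psi(X)-\E\psi(Y)\ge c\,\E(X-Y)^2\ge c\,(0.05)^2\Pr(g_{q/8}(W)\ge0.95).
\]
The last bound is positive and does not depend on $\eta$. For small $\eta$, we conclude that $F^G(d')\le F^G(d)-\eta$.

\emph{Part (c).} Let the subscript $-j$ indicate that the weak metric $j$ is omitted. A false discovery at $j$ raises $Q_{-j}$ by $Z_j=(1-Q_{-j})/(R_{-j}+1)$. Types $j$ and $0$ differ only in $\xi_j$, and only when $x_j=0$. With $\E^0$ denoting expectation under type 0,
\[
F^j-F^0=\tfrac12\alpha_j\E^0Z_j-\E^0[Z_j\mathbf 1\{j\text{ is a false discovery}\}].
\]
Let $Z=(1-Q)/(R+1)$. Both $Z$ and $Z_j$ lie in $[0,1/(R_{-j}+1)]$, and they agree unless $j$ is discovered. Therefore
\begin{equation}\label{eq:infl}
\big|F^j-F^0-\tfrac12\alpha_j\E^0Z\big|\le2\,\E^0\Big[\frac{\mathbf 1\{j\text{ is discovered}\}}{R_{-j}+1}\Big].
\end{equation}
Let $\pi=\Pr(\xi_j\ge-\zeta\mu\mid W)$. Given $W$, metric $j$ is discovered with probability at most $\pi$. Let $H$ be the number of other metrics with $b_k\ge\Phi(\zeta\mu)$. The power criterion gives $H+1\ge(1-\beta-\Phi(\zeta\mu))K\ge cK$. Given $W$, each of these metrics is discovered independently with probability at least $\pi/2$.

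A binomial variable $T$ with parameters $H$ and $\pi/2$ satisfies $\pi\,\E[1/(T+1)]\le2/(H+1)$. The right side of \eqref{eq:infl} is thus at most $C/K$. Finally, $\E^0Z\ge\Pr(R=0)\ge p_K(-\mu)$. Applying \eqref{eq:infl} to both $i$ and $j$ proves the claim. \qed

\subsection{Part (a) of Theorem \ref{thm:main}}

For $s\in\{-1,1\}$, give each submodel type $G$ with probability $1/2+s\delta$ and type $I$ otherwise. Call the resulting mixtures $\bar F_s$. Take $\delta=c/\sqrt N$ with $c$ small. By Pinsker's inequality, the two laws of the $N$ observed types are within total variation distance $0.1$.

Lemma \ref{lem:ex}(a) gives $\bar F_1-\bar F_{-1}\ge2\delta\eta$ on candidates. If $\varepsilon+\iota<\delta\eta$, no candidate satisfies the first inequality of \eqref{eq:succ} for both signs. The output would then identify $s$ with probability at least $0.7$ under each sign, which is impossible. So $\varepsilon\ge\delta\eta-\iota$. Since $N\le2^{K/2}$, we have $\iota=o(N^{-1/2})$, and $\varepsilon\ge cN^{-1/2}$ follows. \qed

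\subsection{Parts (b) and (c) of Theorem \ref{thm:main}}

Use the example of Section \ref{sec:ex} with independent uniform signs $s_j$ and $\delta^2=\eta L/(320N)$. Given the signs,
\begin{equation}\label{eq:mix}
\bar F=(1-\zeta)F^G+\zeta F^0+\frac{\zeta}{2L}\sum_{j\le L}(1+\delta s_j)(F^j-F^0).
\end{equation}
We may assume that $\varepsilon\le q/10$ and $2(\varepsilon+\iota+\zeta)<\eta$. Otherwise $\varepsilon$ exceeds a positive constant and the claimed bounds hold. Since $|\bar F-F^G|\le\zeta$, Lemma \ref{lem:ex}(b) shows that any candidate satisfying \eqref{eq:succ} has at least $\eta L$ disjoint weak pairs with $\alpha_i-\alpha_j\ge\eta$.

Whenever the output has such a family, select one by a fixed rule. Call a selected pair \emph{misassigned} if $s_i=1$ and $s_j=-1$. Let $\mathcal E$ be the event that the family exists and fewer than one eighth of its pairs are misassigned. If the signs were independent of the output, the pairs would be misassigned independently with probability $1/4$. Chernoff's bound would then give $\mathcal E$ probability at most $e^{-\eta L/32}$.

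Each observed draw has Kullback--Leibler divergence at most $\delta^2$ from its law at $\delta=0$. The mutual information between the signs and the output is therefore at most $N\delta^2$. The data processing inequality applied to $\mathcal E$ gives
\[
\Pr(\mathcal E)\le\frac{N\delta^2+\log2}{\eta L/32}=0.1+o(1).
\]
So with positive probability, \eqref{eq:succ} holds and at least $\eta L/8$ pairs are misassigned.

On that event, exchange the two thresholds in every misassigned pair. The new design $d'$ has the same sample size and average power. The exchanges preserve $F^G$ and $F^0$ and swap the corresponding $F^j$. Since $r\le1/2$, Lemma \ref{lem:tail} gives $Kp_K(-\mu)\to\infty$. Equation \eqref{eq:mix} and Lemma \ref{lem:ex}(c) now show that
\[
2(\varepsilon+\iota)\ge\bar F(d)-\bar F(d')=\frac{\zeta\delta}{L}\sum_{(i,j)\ \rm misassigned}\{F^i(d)-F^j(d)\}\ge\frac{\zeta\delta\eta^2}{32}\,p_K(-\mu).
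\]
As $\delta\ge c2^{-K/4}$, the term $\iota$ is negligible. Thus $\varepsilon\ge c\,p_K(-\mu)\sqrt{K/N}$, and Lemma \ref{lem:tail} gives both lower bounds. \qed

\section{Proof of the Lower Bound in Theorem \ref{thm:rep}}

The central limit theorem for one fixed model and design gives a lower bound of order $m^{-1/2}$. For the other bound, fix $\nu>0$ and let $K=\lceil m^{\rho+\nu}\rceil$. Take all $a_k=1$ and choose $n$ with $\Phi(\sqrt n)=1-\beta/2$. Assign each submodel an independent type $j$, uniform on $\{1,\dots,K\}$.

Lemma \ref{lem:pop} does not depend on the effects, so we may replace $F$ by $\bar F$. Two repetitions share a configuration with probability $O(m^22^{-K})$. After averaging over the assignment of types, we may thus treat the repetitions as having independent pairs $(x,j)$, uniform on $\{0,1\}^K\times\{1,\dots,K\}$. Both replacements cost less than any power of $1/m$. A lower bound for this average holds for at least one assignment.

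For a set $D$ of $\ell=\lfloor\beta K/2\rfloor$ metrics, let $d_D$ have $\gamma_k=1$ on $D$ and $\gamma_k=1/2$ elsewhere. Its average power is at least $(1-\beta/2)^2\ge1-\beta$. By symmetry, $\bar F(d_D)$ does not depend on $D$.

Call a repetition of type $j$ \emph{isolated} if $x_j=0$, $\xi_j\ge0$ and $\xi_k<-\sqrt n$ for all $k\ne j$. In that case $Q=\mathbf 1\{j\notin D\}$. By Lemma \ref{lem:tail}, a repetition is isolated with probability
\[
\tau=\tfrac14p_{K-1}(-\sqrt n)=m^{-(1-\rho)-r\nu+o(1)}.
\]
The number $Y$ of isolated repetitions is binomial with mean $m\tau=o(\ell)$. Hence $\E\min\{Y,\ell\}\ge\E Y-\E Y^2/\ell=(1-o(1))m\tau$.

Using only the isolated repetitions, choose a set $\widehat D$ of size $\ell$ that contains the types of the first $\min\{Y,\ell\}$ of them. Let $D$ be a fixed set of size $\ell$. Given the isolated repetitions, the law of the others is invariant under permutations of the metrics. They therefore contribute equally in expectation under $d_D$ and $d_{\widehat D}$. For large $m$,
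\[
\E[\widehat F_m(d_D)-\widehat F_m(d_{\widehat D})]\ge\frac{\E\min\{Y,\ell\}}m-\frac\ell K\tau\ge\frac\tau2.
\]
The two designs have the same $\bar F$, so the expected uniform error is at least $\tau/4$. Letting $\nu\downarrow0$ completes the proof. \qed

\end{document}
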